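# How Large Can the Split Be? Sharp Thresholds for Gaussian PMODE

Claude

*Autonomous unpublished manuscript*

## Abstract

PMODE fits a mixture by partitioning a fraction $s$ of the data, estimating one component from each block, and choosing the partition with the smallest loss on the remaining data. Its known guarantees require bounded component estimates and a polynomially small $s$. We determine how large $s$ can be for Gaussian components in $\mathbb R^d$. Under the $L^2$ loss, the estimator is consistent below the threshold $s=\bigl(1+2^{d/2+1}\frac{d-1}{d+1}\bigr)^{-1}$ and inconsistent above it. Past a second threshold it collapses to a single Gaussian. With a spare component, the exponent of its rate is an explicit step function of $s$, and the optimal split has order $1/\log n$. Under the KL loss, every fixed split is consistent. When the number of components is correct, we find the optimal split exactly and show that the unsplit estimator is efficient.

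## 1 Introduction

A mixture is easy to estimate once its data are labeled, since each component can then be fitted separately. This suggests estimating a mixture by searching over labelings. Ashtiani et al. (2018) used such a search to bound sample complexity. Vandermeulen (2025) developed it into a practical method, the Partitioned Mixture Of Density Estimators (PMODE), which scores each labeling by an empirical $L^2$ or Kullback–Leibler (KL) loss on held-out data.

The main design choice in PMODE is the split ratio $s$, the fraction of the data that is partitioned. Theory and practice treat it very differently. The theorems of Vandermeulen (2025) send $s$ to zero polynomially fast and assume uniformly bounded component estimates, which excludes the ordinary Gaussian fit. The experiments in that paper use a sizable fraction of the data, and for Gaussian mixtures they use no split at all.

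We ask how large the split can be for Gaussian components. One would expect any fixed $s$ to work and to affect only constants, because the model has finitely many parameters and the validation data are independent of the candidates.

For the $L^2$ loss this expectation is wrong. An even split is inconsistent in the plane. In dimension three or more, an even split makes PMODE converge in $L^1$ to a single Gaussian, however well separated the true components are. The cause is that a few nearly coplanar points define a very tall Gaussian, and a few validation points may happen to lie near its center. The split ratio determines how many such points are needed, and this integer determines the rate of convergence.

The KL loss behaves as one would hope. We obtain the limit law of its error for every fixed split, which gives a closed-form choice of $s$. Without a split, it is an efficient estimator of a Gaussian mixture that needs neither a penalty nor a variance floor.

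## 2 Background and Theoretical Results

Fix $d\ge1$ and $k\ge2$. Let $p$ be a mixture of exactly $k_0\le k$ distinct nondegenerate Gaussians on $\mathbb R^d$, and let $X_1,\dots,X_n$ be i.i.d. from $p$. The first $m=\lfloor sn\rfloor$ points form the *estimation set*. The other $N=n-m$ form the *validation set* $\mathcal V$. In the *unsplit* version both sets are the whole sample, and $m=N=n$.

Write $\varphi_{\mu,\Sigma}$ for the Gaussian density. For a finite set $B$, let $\mu_B$ and $S_B$ be its mean and covariance, with divisor $|B|$, and put
$$w_B=|B|/m,\qquad g_B=w_B\,\varphi_{\mu_B,S_B}.$$
A *candidate* is a sum $\sum_Bg_B$ over a partition of the estimation set into at most $k$ blocks. Each block must have at least $d+1$ points, so that $g_B$ is almost surely defined. The estimators $L^2$-PMODE and KL-PMODE return a candidate $\hat p$ minimizing, respectively,
$$\ell(f)=\|f\|^2-\frac2N\sum_{x\in\mathcal V}f(x)\qquad\text{and}\qquad-\frac1N\sum_{x\in\mathcal V}\log f(x).$$
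This is Algorithm 1 of Vandermeulen (2025) with the Gaussian component estimator.

An unmarked norm is the $L^2$ norm. We write $U_n\asymp_Pa_n$ when both $U_n/a_n$ and $a_n/U_n$ are $O_P(1)$. All proofs are in Appendix A.

### 2.1 Related Work

With parametric component rates, Theorems 2.2 and 2.3 of Vandermeulen (2025) prescribe $s=n^{-2/3}$. Under their boundedness assumptions, they give squared $L^2$ error and KL error $\widetilde O(n^{-1/3})$. They give no lower bounds, and we know of no later analysis of the split ratio. Other estimators achieve near-parametric rates for Gaussian mixtures (Ashtiani et al., 2020; Compton and Li, 2026), but their analyses do not cover minimization of either loss over partitions.

The loss $\ell$ comes from least-squares cross-validation (Rudemo, 1982; Bowman, 1984), and Scott (2001) used it to fit mixtures. Point masses are known to drive its minimizer to zero scale. Silverman (1986, Section 3.4.3) gives a threshold on the number of ties at which this happens for kernel estimators, and Basu et al. (1998) compute a related breakdown point for the normal model. Equation (1) below is the same type of calculation. Our data have no ties or contamination, and the search over partitions itself produces the degenerate configurations. Counting these is related to the problem of the smallest triangle in a random point set (Grimmett and Janson, 2003).

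Day (1969) observed that nearly coplanar points create spurious maxima of the Gaussian mixture likelihood. Remedies include constraints (Hathaway, 1985; Tanaka and Takemura, 2006) and penalties (Chen and Tan, 2009). The closest to unsplit KL-PMODE is that of Policello (1981), who conditions on each univariate component generating at least two observations. Maximizing the *classification* likelihood over partitions is asymptotically biased (Bryant and Williamson, 1978). KL-PMODE searches the same partitions with a different objective.

### 2.2 Where the Thresholds Come From

Define
$$v_B=\sqrt{\det S_B},\qquad K_B(x)=e^{-(x-\mu_B)^\top S_B^{-1}(x-\mu_B)/2},\qquad h_B=\frac{w_B}{(2\pi)^{d/2}v_B}.$$
Then $g_B=h_BK_B$ and $\|g_B\|^2=2^{-d/2}w_Bh_B$, so
$$\ell(g_B)=(1-\beta_B)\|g_B\|^2,\qquad \beta_B=\frac{2^{d/2+1}}{Nw_B}\sum_{x\in\mathcal V}K_B(x).\tag{1}$$
A block of $d+1$ points therefore has negative loss once the sum in (1) exceeds, asymptotically,
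$$\tau=\frac{d+1}{2^{d/2+1}}\cdot\frac{1-s}{s}.$$
Since $K_B\le1$, for noninteger $\tau$ this requires $r=\lceil\tau\rceil$ validation points.

Without a split, the block's own points contribute $2(2/e)^{d/2}$ to $\beta_B$. This exceeds one exactly when $d\le4$, and for $d\ge5$ one additional point suffices. **In the unsplit case we set $r=0$ for $d\le4$ and $r=1$ for $d\ge5$.**

Heuristically, the smallest ellipsoid containing $d+1+r$ data points has volume $n^{-1-d/(r+1)}$. The corresponding block has squared norm of order
$$a_n=n^{\frac d{r+1}-1}.$$

### 2.3 $L^2$-PMODE

Our first theorem shows that these blocks govern the estimator.

**Theorem 2.1.** *Run $L^2$-PMODE either unsplit or with a fixed $s\in(0,1)$ for which $\tau$ is not an integer.*

*(a) Suppose $r\ge d$. If $k>k_0$, then $\|\hat p-p\|^2\asymp_Pa_n\to0$. If $k=k_0$, then $\|\hat p-p\|^2=O_P(1/n)$.*

*(b) Suppose $r=d-1$. Then $\|\hat p-p\|^2=O_P(1)$, and $\liminf_nP(\|\hat p-p\|^2>M)>0$ for every $M$. If $k>k_0$, then $\|\hat p-p\|^2\asymp_P1$.*

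*(c) Suppose $r\le d-2$. Then $\|\hat p-p\|^2\asymp_Pa_n\to\infty$. With probability tending to one, a single block contains all but a bounded number of estimation points. Consequently $\hat p$ converges in $L^1$, in probability, to the Gaussian with the mean and covariance of $p$.*

The boundaries $\tau=d-1$ and $\tau=d-2$ correspond to
$$s_1=\Bigl(1+2^{d/2+1}\tfrac{d-1}{d+1}\Bigr)^{-1},\qquad s_2=\Bigl(1+2^{d/2+1}\tfrac{d-2}{d+1}\Bigr)^{-1}.$$
Neither depends on $p$ or $k$.

**Corollary 2.2.** *$L^2$-PMODE is consistent in $L^2$ for every fixed $s<s_1$ and inconsistent for every fixed $s>s_1$. For $d\ge3$ and $s>s_2$, it collapses to a single Gaussian as in Theorem 2.1(c). The unsplit version is inconsistent for every $d$ and collapses for every $d\ge2$.*

With a spare component, no fixed split gives the parametric exponent. We therefore let $s$ depend on $n$.

**Theorem 2.3.** *Run $L^2$-PMODE with $s=s_n$ bounded away from one and $m\to\infty$.*

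*(a) If $s\log n=O(1)$, then $\|\hat p-p\|^2$ is $O_P(1/m)$ and is not $o_P(1/m)$.*

*(b) If $s\log n\to\infty$ and $k>k_0$, then $\frac n{\log n}\|\hat p-p\|^2\to\infty$ in probability.*

*In particular, for $k>k_0$ the best rate among these splits is $\|\hat p-p\|^2=O_P(\log n/n)$. It is attained if and only if $s\asymp1/\log n$.*

### 2.4 KL-PMODE

Let $D_0=d(d+3)/2$ be the number of parameters of one Gaussian, and let $D_1=(k-1)(D_0+1)$. A mixture of $k$ Gaussians has $D_0+D_1$ parameters. Write $d_H^2(f,p)=1-\int\sqrt{fp}$.

**Theorem 2.4.** *Run KL-PMODE either unsplit or with any fixed $s\in(0,1)$. Then $d_H^2(\hat p,p)=O_P(\log n/n)$. If $k=k_0$, then*
$$2n\,D_{\mathrm{KL}}(p\,\|\,\hat p)\ \Rightarrow\ \begin{cases}\dfrac{\chi^2_{D_0}}s+\dfrac{\chi^2_{D_1}}{1-s}&\text{with a split},\\[2mm]\chi^2_{D_0+D_1}&\text{without a split},\end{cases}$$
*where the two variables in the first line are independent. In the unsplit case the estimated parameters, up to relabeling, are asymptotically efficient.*

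The two terms have a simple origin. Every candidate has exactly the mean and covariance of the estimation set, so $D_0$ parameters are fixed before validation begins. Hard partitions are fine enough that the validation set can tune the other $D_1$ with no first-order loss.

### 2.5 A Variant with a Minimum Block Size

The $L^2$ version can also be repaired without shrinking the estimation set.

**Theorem 2.5.** *Allow only blocks with at least $\max(d+1,\log n)$ points. Then $L^2$-PMODE, unsplit or with any fixed $s$, satisfies $\|\hat p-p\|^2=O_P(\log n/n)$.*

## 3 Application: Choosing the Split Ratio

### 3.1 Explicit Values

The $L^2$ thresholds decay exponentially with the dimension.

| $d$ | 2 | 3 | 4 | 10 | 20 |
|---|---|---|---|---|---|
| Inconsistency, $s_1$ | 0.429 | 0.261 | 0.172 | 0.0187 | 0.00054 |
| Collapse, $s_2$ | none | 0.414 | 0.238 | 0.0210 | 0.00057 |

In the plane with $k>k_0$, the first steps of the rate are as follows.

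| $s$ | $(\frac37,1)$ | $(\frac3{11},\frac37)$ | $(\frac15,\frac3{11})$ | $(\frac3{19},\frac15)$ |
|---|---|---|---|---|
| Squared $L^2$ error | $1$ | $n^{-1/3}$ | $n^{-1/2}$ | $n^{-3/5}$ |

For KL-PMODE with $k=k_0$, the split that minimizes the mean of the limit law is
$$s=\frac1{1+\sqrt{D_1/D_0}}\approx\frac1{1+\sqrt{k-1}}.$$
The minimum is $(\sqrt{D_0}+\sqrt{D_1})^2$. This exceeds the unsplit value $D_0+D_1$, but by a factor of at most two.

### 3.2 Discussion

Vandermeulen (2025) reports an empirical preference for small splits and dispenses with the split for Gaussian mixtures. Our results support small splits for the $L^2$ loss and no split for the KL loss.

The results concern the exact minimizer, with $p$, $d$ and $k$ fixed. Hill climbing may never find the degenerate blocks, so we do not claim to explain any particular experiment. At the isolated values of $s$ where $\tau$ is an integer, the proof bounds the rate by the two adjacent steps but does not determine it.

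## A Proofs

We abbreviate "with probability tending to one" to w.h.p. The positive constants $c,C$ may depend on $p,d,k$, on a lower bound for $N/n$, and on $s$ when it is fixed. Put $\nu(f)=N^{-1}\sum_{x\in\mathcal V}f(x)-\int fp$. Then $L^2$-PMODE minimizes
$$\mathcal E(f)=\ell(f)-\ell(p)=\|f-p\|^2-2\nu(f-p).$$

### A.1 Preliminary Lemmas

We begin by bounding how flat a set of data points can be.

**Lemma A.1.** *For fixed $t\ge d+1$, the maximum of $1/v_T$ over all sets $T$ of $t$ data points is $O_P(n^{t/(t-d)})$.*

*Proof.* For $t$ standard Gaussian points, $\det(tS_T)$ is distributed as a product of independent variables $\chi^2_{t-1},\dots,\chi^2_{t-d}$ (Anderson, 2003, Section 7.5). We have $P(\chi_{t-d}\le x)\le C_tx^{t-d}$, and $E\chi_j^{-(t-d)}<\infty$ for $j>t-d$. Hence $P(v_T\le x)\le C_tx^{t-d}$. The same bound holds under $p$, because $p\le C\varphi_{0,\sigma^2I}$ for large $\sigma$. Now take a union bound over at most $n^t$ sets. ∎

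Let $\mathcal G_n$ consist of the sums $\sum_{j\le k}w_j\varphi_{\mu_j,\Sigma_j}$ with
$$0\le w_j\le1,\qquad|\mu_j|\le n,\qquad n^{-2d-6}I\preceq\Sigma_j\preceq nI.$$
W.h.p. all $|X_i|\le\log n$, and $v_T\ge n^{-d-2}$ whenever $|T|=d+1$. Also $|B|S_B\succeq|T|S_T$ for $T\subset B$. So w.h.p. every candidate, and every partial sum of its terms, lies in $\mathcal G_n$.

On this parameter set, the derivatives of these sums with respect to the parameters are dominated by one function of $x$ whose supremum and integral are at most $n^C$. We can therefore divide the set into $n^C$ cells such that, on each cell, the upper and lower envelopes differ by at most $n^{-2}$ in both $L^1$ and $L^\infty$. We also arrange that the kernels $K$ and the volumes $v=\sqrt{\det\Sigma}$ vary by at most $n^{-2}$ on each cell.

Given a deterministic threshold $H=H_n\ge H_0:=\max(1,2^{d/2+1}\|p\|_\infty)$, call a block a *spike* if $h_B>H$. Write each candidate as $f=f_0+\sum_{\text{spikes}}g_B$.

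**Lemma A.2.** *Fix $\lambda\ge1$. The following hold w.h.p., with $C$ independent of $\lambda$ and $H$. Every $f\in\mathcal G_n$ with $f\le kH$ satisfies*
$$\bigl|\mathcal E(f)-\|f-p\|^2\bigr|\le\tfrac12\|f-p\|^2+CH\log n/n.\tag{2}$$
*Every block satisfies*
$$c\,\beta_B\le\frac1{nw_B}\sum_{i=1}^nK_B(X_i)\le C\Bigl(\frac{e^\lambda}{h_B}+\frac{m\log n}{\lambda n|B|}\Bigr).\tag{3}$$
*Every candidate satisfies*
$$\mathcal E(f)\ge\tfrac12\|f_0-p\|^2+\sum_{\text{spikes}}(1-\beta_B)\|g_B\|^2-CH\log n/n,\tag{4}$$
$$\|g_B\|\le2\|f-p\|\quad\text{for each of its spikes}.\tag{5}$$

*Proof.* The variable $(f-p)(X)$ has range at most $CH$ and variance at most $C\|f-p\|^2$. Bernstein's inequality and a union bound over the cells give
$$|\nu(f-p)|\le C\|f-p\|\sqrt{\log n/n}+CH\log n/n,$$
which implies (2).

For a fixed kernel, $0\le K\le1$ and $\int Kp\le Cv$. Hence $Ee^{\lambda\sum_iK(X_i)}\le\exp(Ce^\lambda nv)$. Markov's inequality and the same union bound give $\sum_iK(X_i)\le Ce^\lambda nv+C\lambda^{-1}\log n$ for all kernels at once. This is the second inequality in (3). The first follows from (1).

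All cross terms in $\|f\|^2$ are nonnegative, so $\mathcal E(f)\ge\mathcal E(f_0)+\sum_{\text{spikes}}\ell(g_B)$. Now (1) and (2) give (4). Finally, a spike satisfies
$$\langle f-p,g_B\rangle\ge\|g_B\|^2-\|p\|_\infty w_B\ge\tfrac12\|g_B\|^2,$$
and Cauchy–Schwarz gives (5). ∎

Let $f^*$ be the candidate defined by the true labels. It is admissible w.h.p., and its parameters are within $O_P(m^{-1/2})$ of those of $p$.

**Lemma A.3.** *Let $\delta_n=1/m+\log n/n$. Then $L^2$-PMODE satisfies $\mathcal E(\hat p)\le\mathcal E(f^*)=O_P(\delta_n)$. Uniformly over sets $B$ of $d+1$ estimation points,*
$$\mathcal E(\hat p)\le\ell(g_B)+C\ \text{ w.h.p.},\qquad\mathcal E(\hat p)\le\ell(g_B)+O_P(\delta_n)\ \text{ if }k>k_0.$$

*Proof.* The first claim follows from (2) with a large constant $H$. For the second, use the partition into $B$ and its complement. For the third, start from the true labels and move $B$ into a spare block.

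W.h.p. all estimation points have norm at most $\log m$, so removing $B$ changes the parameters of a large block by $O(\log^2m/m)$. In both constructions the remaining sum $f_0$ is therefore bounded by $C$. It follows that $\mathcal E(f_0)\le C$ and $\langle f_0,g_B\rangle\le C/m$. In the last construction, (2) also gives $\mathcal E(f_0)=O_P(\delta_n)$. ∎

The next lemma shows that Lemma A.1 is sharp, even when the extra points must lie near the center of the block.

**Lemma A.4.** *Fix an integer $r\ge0$ and $\delta\in(0,1)$, and let $t=d+1+r$. Take $t$ disjoint pools of data points, specified in advance, each of size at least $cn$. There are $c',C'>0$ such that, for each fixed $\theta>0$, the following has probability at least*
$$\frac{c'\theta^{r+1}}{1+c'\theta^{r+1}}-o(1).$$
*There are points $x_1,\dots,x_t$, one from each pool, such that $B=\{x_1,\dots,x_{d+1}\}$ satisfies $v_B\le C'\theta n^{-t/(r+1)}$ and $K_B(x_i)\ge1-\delta$ for all $i>d+1$.*

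*Proof.* Put $u=\theta n^{-t/(r+1)}$, and write $x=(x',x'')\in\mathbb R^{d-1}\times\mathbb R$. Choose $z_1,\dots,z_{d+1}\in\mathbb R^{d-1}$ so that any $d$ of them are affinely independent. Consider the simplex with vertices
$$(z_1,0),\dots,(z_d,0),(z_{d+1},1).$$
There is $\epsilon_0\in(0,1)$ such that $K_B(x)\ge1-\delta$ whenever the points of $B$ are within $\epsilon_0$ of these vertices and $x$ is within $\epsilon_0$ of their centroid $(\bar z,\frac1{d+1})$.

Choose $z_{d+2},\dots,z_t$ within $\epsilon_0/3$ of $\bar z$, keeping any $d$ of the $z_i$ affinely independent. Choose $\epsilon\le\epsilon_0/3$ so small that this independence holds uniformly under perturbations of size $\epsilon$. Call a tuple *good* if:

- $|x_i'-z_i|\le\epsilon$ for all $i$;
- some affine function $\alpha$ satisfies $|x_i''-\alpha(x_i')|\le u$ for all $i$;
- $K_B(x_i)\ge1-\delta$ for all $i>d+1$.

A good tuple has $v_B\le Cu$, since the least-squares regression of $x''$ on $x'$ has residual variance at most $u^2$. Let $W$ be the number of good tuples.

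**Step 1: The first moment.** Impose the first condition and require $|x_i''|\le1$ for $i\le d$. Let $\alpha$ interpolate $x_1,\dots,x_d$. Require also
$$u':=x''_{d+1}-\alpha(x'_{d+1})\in[u/2,u],\qquad\Bigl|\frac{x_i''-\alpha(x_i')}{u'}-\frac1{d+1}\Bigr|\le\epsilon\quad(i>d+1).$$
By the affine invariance of $K_B$, such a tuple is good. Since $p$ is bounded below on compact sets, these requirements have probability at least $cu^{r+1}$. Thus $EW\ge c'\theta^{r+1}$.

**Step 2: The second moment.** Any $d$ points of a good tuple determine $\alpha$ to within $Cu$ on the relevant bounded region. They therefore confine every other point to a set of volume $Cu$. Given any $j$ points of a tuple, its conditional probability of being good is thus at most $(Cu)^{t-\max(j,d)}$. Sorting pairs of tuples by their overlap gives
$$EW^2\le(EW)^2+EW\sum_{j=1}^t\binom tjn^{t-j}(Cu)^{t-\max(j,d)}.$$
The terms with $j\le d$ are $O(\theta^{r+1}n^{-j})$. Those with $d<j<t$ tend to zero because $nu\to0$. The last term equals one. The inequality $P(W>0)\ge(EW)^2/EW^2$ completes the proof. ∎

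Finally, we record standard facts about mixtures with exactly $k_0$ components. Let $\Gamma(x)$ be the vector of the $D_0+1$ monomials of degree at most two. Parametrize $p_\eta=\sum_jw_j\varphi_j$ by $\eta_j=w_j\int\Gamma\varphi_j$, and let $p=p_{\eta^0}$. The parameter ranges over an open subset of the affine space in which the weights sum to one. For a direction $\xi$ in that space, let $\sigma_\xi$ be the derivative of $\log p_\eta$ at $\eta^0$ along $\xi$.

**Lemma A.5.** *If mixtures of at most $k_0$ Gaussians converge weakly to $p$, then their parameters converge to $\eta^0$ after relabeling. The map $\xi\mapsto\sigma_\xi$ is injective. Its range $\mathcal S$ contains the space $\mathcal Q$ of polynomials of degree at most two that have mean zero under $p$. Moreover $\sum_j\xi_j=\int\Gamma\sigma_\xi\,p$.*

*Proof.* Pass to a subsequence on which the weights converge. Components with positive limiting weight are tight, so along a further subsequence they converge to possibly degenerate Gaussians. These limits mix to $p$, so none is degenerate. Finite Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968), which proves the first claim.

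Each $w_j\varphi_j$ is the exponential of a quadratic. Hence $p\sigma_\xi=\sum_jQ_jw_j\varphi_j$, where $Q_j$ is the unique quadratic with $\int\Gamma Q_jw_j\varphi_j=\xi_j$. Summing over $j$ gives the last claim. Taking all $Q_j$ equal gives $\mathcal Q\subset\mathcal S$. If some $Q_j$ is nonzero, then along a generic line one nonzero term dominates the others at infinity. Hence $\sigma_\xi\ne0$. ∎

### A.2 Proof of Theorem 2.1 and Corollary 2.2

Take $H=n^\kappa$ with $\kappa=\frac12\min(1,\frac d{r+1})$. Then $H\log n/n$ and $\delta_n$ are both $o(\min(1,a_n))$. Define the ellipsoid
$$E_B(R)=\{x:(x-\mu_B)^\top S_B^{-1}(x-\mu_B)\le R^2\}.$$
The quadratic form averages to $d$ over $B$, so $B\subset E_B(\sqrt{d|B|})$. If $T\subset E_B(R)$, then $S_T\preceq R^2S_B$, and hence
$$v_T\le R^dv_B.\tag{6}$$

**Step 1: Spikes have bounded size.** Jensen's inequality gives $\sum_{x\in B}K_B(x)\ge|B|e^{-d/2}$. By (3) with $\lambda=1$, every spike therefore has $|B|\le C\log n$. It follows that $v_B\le Cn^{-1-\kappa}\log n$.

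Fix an integer $t_0>d$ with $d/(t_0-d)<\kappa$. By (6) and Lemma A.1, w.h.p. the ellipsoid $E_B(\log n)$ of every spike contains fewer than $t_0$ data points. This ellipsoid contains $B$. The points outside it contribute at most $ne^{-(\log n)^2/2}=o(1)$ to the sum in (1). Thus w.h.p. every spike has
$$|B|<t_0\qquad\text{and}\qquad\beta_B\le C.\tag{7}$$

**Step 2: The upper bound.** Fix a large $R\ge\sqrt{dt_0}$. For a spike $B$, the points outside $E_B(R)$ contribute at most $t_0e^{-R^2/2}+o(1)$ to the sum in (1).

Suppose first that $E_B(R)$ contains at most $d+r$ data points.

- With a split, at most $r-1<\tau$ of them are validation points.
- Without a split, we must have $r=1$ and $d\ge5$, and these points are exactly the $d+1$ points of $B$. Each has $K_B=e^{-d/2}$ by affine symmetry. Together they contribute $2(2/e)^{d/2}<1$ to $\beta_B$.

In both cases $\beta_B\le1-c$ once $R$ and $n$ are large.

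Suppose instead that $E_B(R)$ contains at least $d+1+r$ points. Then (6), (7) and Lemma A.1 give $\|g_B\|^2\le Cn^{-2}/v_B=O_P(a_n)$, uniformly over such spikes.

Inserting both cases into (4), we obtain for all candidates
$$\mathcal E(f)\ge\tfrac12\|f_0-p\|^2+c\sum_{\text{spikes}}\|g_B\|^2-O_P(a_n)\ge c'\|f-p\|^2-O_P(a_n).$$
Lemma A.3 now gives $\|\hat p-p\|^2=O_P(a_n)$.

If $r\ge d$ and $k=k_0$, Lemma A.5 then shows that $\hat p=p_{\eta^0+\hat\xi}$ with $\hat\xi=o_P(1)$. For any $\xi=o_P(1)$, the injectivity in that lemma and Taylor expansion give
$$\|p_{\eta^0+\xi}-p\|\asymp|\xi|,\qquad\nu(p_{\eta^0+\xi}-p)=O_P(n^{-1/2})|\xi|+o_P(|\xi|^2).$$
Hence $\mathcal E(\hat p)\le\mathcal E(f^*)=O_P(1/n)$, which forces $\hat\xi=O_P(n^{-1/2})$.

**Step 3: The lower bound.** By (4), (5) and (7), w.h.p.
$$\mathcal E(\hat p)\ge-C\|\hat p-p\|^2-o(a_n).\tag{8}$$
Apply Lemma A.4 with the first $d+1$ pools in the estimation set and the other $r$ in the validation set. For small $\delta$ and large $n$, the resulting block has $\beta_B\ge1+c$. With a split, this holds because $r>\tau$. Without a split, it holds because $2(2/e)^{d/2}>1$ for $d\le4$ and $2^{d/2+1}>d+1$ for $d\ge5$. By (1),
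$$\ell(g_B)\le-c\,a_n/\theta,\tag{9}$$
with $c$ independent of $\theta$.

If $k>k_0$ or $a_n\to\infty$, Lemma A.3 gives $\mathcal E(\hat p)\le\ell(g_B)+o_P(a_n)$. With (8), this yields $\|\hat p-p\|^2\ge ca_n/\theta-o_P(a_n)$ on the event of Lemma A.4. The limiting probability of that event tends to one as $\theta\to\infty$, so $\|\hat p-p\|^2\asymp_Pa_n$.

If $r=d-1$, then $a_n=1$. The same argument gives $\|\hat p-p\|^2\ge c/\theta-C$ with probability bounded away from zero. Taking $\theta$ small proves (b).

**Step 4: Collapse.** Let $r\le d-2$. We first show that disjoint small blocks barely interact. Put $\Delta=\mu_B-\mu_{B'}$, $S=S_B+S_{B'}$ and $q=\Delta^\top S^{-1}\Delta$. Since $S_{B\cup B'}\preceq S+\Delta\Delta^\top$,
$$\langle g_B,g_{B'}\rangle=w_Bw_{B'}\varphi_{0,S}(\Delta)\le w_Bw_{B'}\frac{e^{-q/2}\sqrt{1+q}}{v_{B\cup B'}}\le\frac{w_Bw_{B'}}{v_{B\cup B'}}.$$
The union has $t\ge2d+2$ points, so $t/(t-d)<2$. By Lemma A.1, the inner product is $o_P(1)$ uniformly over disjoint blocks of size at most $t_0$.

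Apply Lemma A.4 to $kt_0$ disjoint families of pools. Since $a_n\to\infty$, (9) shows that for any fixed $M$ there are w.h.p. $kt_0$ disjoint sets $B'$ of $d+1$ estimation points with $\ell(g_{B'})\le-M$. By (7), at least one of them is disjoint from all the spikes of $\hat p$.

Write $\hat p=f_0+G$, where $G$ is the sum of its spikes, and suppose $f_0$ has at least two blocks. Replace the blocks of $f_0$ by $B'$ and one block containing all their remaining points. This gives a candidate $f'=f_0'+G+g_{B'}$. The Gaussian $f_0'$ is fitted to all but boundedly many estimation points, so $f_0'\le C$. Therefore
$$\mathcal E(f')\le C+\ell(G)-M+o_P(1),\qquad\mathcal E(\hat p)\ge\mathcal E(f_0)+\ell(G)\ge\ell(G)-o(1).$$
For large $M$ this contradicts the minimality of $\hat p$.

So w.h.p. only one block is not a spike, and it omits fewer than $kt_0$ points. Its weight tends to one, and its mean and covariance converge to those of $p$. This proves (c).

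**Step 5: The corollary.** With a split, Step 2 uses only $r-1<\tau$, while Steps 3 and 4 use only $r>\tau$. Step 1 uses neither. If $\tau>d-1$, apply Step 2 with $r=d$. If $\tau<d-1$, apply Step 3 with $r=d-1$. If $\tau<d-2$, apply Step 4 with $r=d-2$. In the unsplit case, $r=d-1$ for $d=1$ and $r\le d-2$ for every $d\ge2$. ∎

### A.3 Proofs of Theorems 2.3 and 2.5

For very small splits we need to know that a spare component cannot cheaply make up for a deficit in the second moment.

**Lemma A.6.** *Every mixture $f$ of at most $k$ Gaussians satisfies $\int|x|^2(p-f)\le C\|f-p\|$.*

*Proof.* Define
$$\|g\|_*^2=\int\bigl((1+|x|)^{d+5}g^2+|\nabla g|^2\bigr).$$
Then $\int|x|^2|g|\le C\|g\|_*$, and sets bounded in this norm are precompact in $L^2$.

Let $g_\vartheta$ be a signed sum of a fixed number of nondegenerate Gaussians, where $\vartheta$ lists the coefficients, means and covariances. We claim that near any given $\vartheta_0$,
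$$\|g_\vartheta\|_*\le C_{\vartheta_0}\|g_\vartheta\|.\tag{10}$$
The map $\vartheta\mapsto g_\vartheta$ is analytic for $\|\cdot\|_*$, so both squared norms are real analytic. If (10) fails, then $(\vartheta_0,0)$ lies in the closure of the semianalytic set
$$\{(\vartheta,y):\|g_\vartheta\|^2<y\|g_\vartheta\|_*^2\}.$$
The curve selection lemma (Łojasiewicz, 1965) says that such a point is the endpoint, at $t=0$, of an analytic arc that lies in the set for $t>0$. Along this arc, $g_{\vartheta(t)}=t^j\psi+O(t^{j+1})$ in $\|\cdot\|_*$ for some $j$ and some $\psi\ne0$. The ratio of the squared norms then tends to $\|\psi\|^2/\|\psi\|_*^2>0$. This contradicts $y(t)\to0$ and proves (10).

Now suppose the lemma fails along a sequence $f_i$. Pass to a subsequence on which the weights converge and each component's mean and covariance either converge to a nondegenerate limit or leave every compact set of nondegenerate parameters. Write $f_i=f_i'+f_i''$ accordingly, and let $\epsilon_i=\|p-f_i'\|$.

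By (10) and $f_i''\ge0$, we have $\int|x|^2(p-f_i)\le C\epsilon_i$. Hence $\|f_i-p\|=o(\epsilon_i)$. By (10) again, a subsequence of $(p-f_i')/\epsilon_i$ converges in $L^2$ to a unit vector. So does the corresponding subsequence of $f_i''/\epsilon_i$.

The terms of $f_i''/\epsilon_i$ are nonnegative, so each is bounded in $L^2$. Their parameters leave every compact set, so their inner products with any fixed Gaussian tend to zero. Since Gaussians span a dense subspace of $L^2$, the limit must be zero. This is a contradiction. ∎

**Step 1: The upper bounds.** In Theorem 2.3(a) and in Theorem 2.5, the quantity $m\log n/(n|B|)$ is bounded over all permitted blocks. Choose first $\lambda$ and then $H$ to be large constants. By (3), every spike has $\beta_B\le1/2$. Then (4) gives
$$\mathcal E(f)\ge c\|f-p\|^2-C\log n/n.$$
Comparing with $f^*$, which is permitted w.h.p., yields $\|\hat p-p\|^2=O_P(1/m+\log n/n)$. This proves Theorem 2.5 and the upper bound in Theorem 2.3(a).

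**Step 2: Small splits.** Every candidate satisfies $\int|x|^2f=m^{-1}\sum_{i\le m}|X_i|^2$. By the central limit theorem, this is below $\int|x|^2p-m^{-1/2}$ with probability bounded away from zero. On that event, Lemma A.6 gives $\|\hat p-p\|^2\ge c/m$.

**Step 3: Large splits.** Let $y=s\log n\to\infty$. Put $\tau_n=(d+1)N/(2^{d/2+1}m)$ and $q=\lceil4\tau_n\rceil\asymp1/s$.

In a reference cube, fix $d+2$ disjoint balls such that $K_B\ge1/2$ on the last ball whenever $B$ consists of one point from each of the others. Small balls around the vertices and centroid of a simplex will do. Tile $[0,1]^d$ by order $y^3m$ scaled copies of this cube. Call a copy *good* if each of its first $d+1$ balls contains an estimation point and its last ball contains at least $q$ validation points.

Replace the two samples by samples of sizes $\mathrm{Poisson}(m/2)$ and $\mathrm{Poisson}(N/2)$, coupled to be subsamples w.h.p. The counts in different balls are then independent. Their means have order $y^{-3}$ for the first $d+1$ balls and $qy^{-3}$ for the last. Each cube is therefore good, independently, with probability at least
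$$(cy^{-3})^{d+1+q}\ge\exp\Bigl(-C\,\frac{\log y}y\,\log n\Bigr)=n^{-o(1)}.$$
There are at least $n/\log n$ cubes, so w.h.p. one is good.

A good cube supplies a block with $\beta_B\ge2$ and $\|g_B\|^2\ge cy^3/m$. Since $\log n/n\asymp y/m$, Lemma A.3 gives $\mathcal E(\hat p)\le-cy^3/m$ w.h.p.

On the other hand, take $H=H_0$ and $\lambda=1$. By (3), every spike has $\beta_B\le Cy$. Then (4) and (5) give
$$\mathcal E(\hat p)\ge-Cy\|\hat p-p\|^2-Cy/m.$$
Hence w.h.p. $\|\hat p-p\|^2\ge cy^2/m\ge cy\log n/n$, which proves (b).

The last assertion of Theorem 2.3 follows by passing to subsequences on which $s\log n$ converges in $[0,\infty]$. ∎

### A.4 Proof of Theorem 2.4

Put $L(f)=\sum_{x\in\mathcal V}\log(f(x)/p(x))$, and let $\|\cdot\|_p$ be the norm of $L^2(p)$. Define $Z_e,Z_v\in\mathcal S$ by requiring that, for every $\sigma\in\mathcal S$, the inner products $\langle Z_e,\sigma\rangle_p$ and $\langle Z_v,\sigma\rangle_p$ equal the averages of $\sigma$ over the estimation and validation sets. Then $\sqrt mZ_e$ and $\sqrt NZ_v$ converge in law to standard Gaussian vectors in $\mathcal S$. They are independent with a split and equal without one.

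Near $\eta^0$, the first three parameter derivatives of $\log p_\eta(x)$ are bounded by a polynomial in $x$. For any random $\xi=o_P(1)$, Taylor expansion therefore gives
$$L(p_{\eta^0+\xi})=\tfrac N2\bigl(\|Z_v\|_p^2-\|\sigma_\xi-Z_v\|_p^2\bigr)+o_P(n|\xi|^2),\tag{11}$$
$$D_{\mathrm{KL}}(p\,\|\,p_{\eta^0+\xi})=\tfrac12\|\sigma_\xi\|_p^2+o_P(|\xi|^2).\tag{12}$$
In particular, $L(\hat p)\ge L(f^*)=O_P(1)$.

**Step 1: Consistency.** We use the standard bracketing argument (see Wong and Shen, 1995). Let $\bar f$ be the upper envelope of the cell containing a density $f\in\mathcal G_n$. Then
$$Ee^{L(\bar f)/2}=\Bigl(\int\sqrt{\bar fp}\Bigr)^N,\qquad\int\sqrt{\bar fp}\le1-d_H^2(f,p)+\frac1n.$$
By Markov's inequality and a union bound over the cells, w.h.p. every density in $\mathcal G_n$ satisfies
$$L(f)\le-2Nd_H^2(f,p)+C\log n.$$
This proves the Hellinger bound.

Assume from now on that $k=k_0$. By Lemma A.5, $\hat p=p_{\eta^0+\hat\xi}$ with $\hat\xi=o_P(1)$. Then (11) gives $\hat\xi=O_P(n^{-1/2})$.

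**Step 2: The constraint on the candidates.** Every candidate satisfies
$$\sum_j\eta_j=\frac1m\sum_{i\le m}\Gamma(X_i).\tag{13}$$
Let $\Pi$ be the orthogonal projection of $\mathcal S$ onto $\mathcal Q$. By Lemma A.5, (13) is equivalent to $\Pi\sigma_\xi=\Pi Z_e$. Define $\tilde\xi$ by
$$\sigma_{\tilde\xi}=\Pi Z_e+(I-\Pi)Z_v.$$
Then $\tilde\eta=\eta^0+\tilde\xi$ satisfies (13), and $\tilde\xi=O_P(n^{-1/2})$.

**Step 3: One candidate is very close to $\tilde\eta$.** We first realize $\tilde\eta$ by a fractional assignment. Let $\pi_j=w_j\varphi_j/p$ be the true posterior label probabilities, and put
$$e_j=\tilde\eta_j-\frac1m\sum_{i\le m}\pi_j(X_i)\Gamma(X_i),\qquad J=\frac1m\sum_{i\le m}\mathbf 1\{|X_i|\le1\}\,\Gamma(X_i)\Gamma(X_i)^\top.$$
Here $e_j=o_P(1)$ and $\sum_je_j=0$, and $J$ converges to a positive definite matrix. Each $\pi_j$ is bounded below on the unit ball. Hence w.h.p. the numbers
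$$b_{ij}=\pi_j(X_i)+\mathbf 1\{|X_i|\le1\}\,\Gamma(X_i)^\top J^{-1}e_j$$
satisfy
$$b_{ij}\ge0,\qquad\sum_jb_{ij}=1,\qquad\frac1m\sum_ib_{ij}\Gamma(X_i)=\tilde\eta_j.$$

We round this assignment as in the Shapley–Folkman lemma (Starr, 1969). The conditions above define a nonempty polytope, and a vertex of it has at most $m+k(D_0+1)$ nonzero entries. At such a vertex, all but $k(D_0+1)$ points are assigned to a single block. Assign the remaining points arbitrarily. Since $|\Gamma(X_i)|\le C\log^2n$, the resulting parameter is $\tilde\eta+O(\log^2n/n)$. Every block has order $m$ points, so this is a candidate.

**Step 4: The limit law.** Comparing $\hat p$ with that candidate in (11) gives
$$\|\sigma_{\hat\xi}-Z_v\|_p^2\le\|\sigma_{\tilde\xi}-Z_v\|_p^2+o_P(1/n).$$
By Step 2, $\sigma_{\hat\xi}-\sigma_{\tilde\xi}$ is orthogonal to $\mathcal Q$, while $\sigma_{\tilde\xi}-Z_v$ lies in $\mathcal Q$. Pythagoras' theorem therefore yields
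$$\sigma_{\hat\xi}=\Pi Z_e+(I-\Pi)Z_v+o_P(n^{-1/2}).$$
The two projections have ranks $D_0$ and $D_1$, so (12) gives both limit laws. Without a split, the expansion reads $\sigma_{\hat\xi}=Z_v+o_P(n^{-1/2})$. That is, $\hat\xi$ equals the inverse Fisher information times the average score, up to $o_P(n^{-1/2})$, which is asymptotic efficiency. ∎
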